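\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{I_{\mathrm{data}}}
\newcommand{\Imod}{I_{\mathrm{model}}}

\begin{document}

\title{Worst-Case Airtime of Over-the-Air Federated Distillation with Private Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated distillation (FD) aims to let wireless devices (WDs) with different models learn from each other without a public dataset, at a cost that depends neither on the model size nor on the number of WDs. In this paper, we prove that no protocol and no transceiver can guarantee this. We consider \(M\) WDs that together hold \(B\) inputs of \(d\) bits each. Every WD owns a private feature extractor with \(D\) bits of weights, and must train its own head on it to an accuracy that requires nearly all the data. We assume that \(d\) and \(D/B\) grow faster than the logarithm of the problem size. For every such task, we construct extractors for which the uplink needs a total capacity of at least \((1/6-o(1))\min\{Bd,MD\}\) bits. Forwarding all raw data or uploading every model is therefore order-optimal in the worst case. If the protocol is differentially private against the other WDs with a 3 dB noise margin, even with a privacy parameter proportional to \(d\), the bound becomes \((1-o(1))(M-1)D\), while \((1+o(1))MD\) bits suffice. The main difficulty is that the protocol may be interactive, nonlinear and analog. We overcome it with a simulation theorem that has sharp leading constants: unless a WD discloses its model, each training sample that it gains costs as much leaked information as the raw input that its model reads. The extractors are pseudorandom maps, so these are limits on model-agnostic guarantees and not on any particular trained network.
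\end{abstract}
\begin{IEEEkeywords}
Federated distillation, over-the-air computation, model heterogeneity, communication complexity, differential privacy.
\end{IEEEkeywords}

\section{Introduction}
Learning at the wireless edge draws on data that are scattered over many wireless devices (WDs). Federated learning (FL) leaves these data in place and lets a parameter server (PS) average the updates of one common model \cite{fedavg}. Since the PS needs only a sum, the WDs can transmit simultaneously and let the channel add their signals. With such over-the-air computation, the airtime of a round does not grow with the number of WDs \cite{zhu,yang}. It still grows with the model size, and all WDs must run the same model.\par
Federated distillation (FD) was introduced to lift both restrictions by exchanging model outputs. One line of work exchanges predictions on a public dataset \cite{fedmd}. Another needs no public data and exchanges per-label averages of predictions \cite{jeong} or of features \cite{fedproto}. Over-the-air aggregation of predictions was studied in \cite{ahn} and, with noncoherent reception, in \cite{scene}. Our starting point is the work of Hu, Yan, Zhang, Zhang and Letaief \cite{hu}, who designed the transceiver of a per-label FD system by minimizing a convergence bound. Their system allows different local models, uses no public dataset, and aggregates in \(K^2\) slots per round for \(K\) classes. They report an accuracy close to that of FL, and they ask about very large models and about differential privacy at a reduced signal dimension.\par
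A convergence bound does not say how much a WD learns from the other WDs' data, because purely local training also converges. The underlying question is how much airtime is needed, over all protocols and transceivers, for WDs with different models to reach the accuracy of pooled data. Existing theory does not answer it. The authors in \cite{afonin} analyzed specific model-agnostic distillation schemes for kernel regression. The matching rates in \cite{dubey} assume a public probe set and a common model family. The lower bounds for distributed learning in \cite{balcan,kane} and for over-the-air estimation in \cite{lee} concern a model class known to all parties. It was shown in \cite{brown} that some tasks force a learner to memorize its inputs, but there the object to be learned is itself as large as the data. FD is attractive in the opposite case, where each WD already owns a large model and only a small head remains to be learned.\par
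A converse for this case faces three obstacles. First, the knowledge to be transferred may be short, so counting the bits of the answer gives almost nothing. Second, the WDs may interact, and may combine fragments of their data with fragments of their models. Third, the channel adds their signals, so one slot can serve all WDs at once. To the best of our knowledge, this paper gives the first characterization of the airtime in this setting. Our contributions are listed below.
\begin{itemize}
\item We prove a simulation theorem for a suitably constructed model with \(D\) bits of weights and \(b\)-bit inputs. Any protocol can be replaced by a learner that inspects about \(\Id/b\) training samples, except with probability about \(\Imod/D\). Here \(\Id\) and \(\Imod\) are the information leaked about the raw inputs and about the weights. For a differentially private protocol, the learner almost never inspects another WD's sample.
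\item We extend the theorem to \(M\) WDs on a Gaussian multiple-access channel with a multi-antenna PS and ideal feedback. For \(B\) inputs of \(d\) bits, the worst-case airtime needed to match pooled training is of order \(\min\{Bd,MD\}\) divided by the uplink capacity. This holds for long inputs, overparameterized models and any task that needs nearly all the data. At high signal-to-noise ratio (SNR), with generic channels and at least as many WDs as antennas, our bounds differ by a factor of six.
\item Under differential privacy with a 3 dB noise margin, we show that the required capacity lies between \((M-1)D\) and \(MD\) bits to first order. In the worst case, the signal dimension cannot be reduced and the \(M\)-fold gain of over-the-air computation is lost.
\end{itemize}
Our simulation follows the lifting method of G\"o\"os, Pitassi and Watson \cite{gpw}; see also \cite{cfkmp}. Their theorem already yields an order-wise bound in bits for one learner whose model is a lookup table. The new elements here are a \(D\)-bit model that stays hard until almost all \(D\) bits are disclosed, an accounting by information with leading constant one, the privacy bound, and the treatment of many WDs on an analog channel.\par
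Section II sets up the model. Section III bounds the knowledge that any protocol can transfer, and Section IV derives the optimal airtime. Section V works out an example, and Section VI closes with open questions. Logarithms are in base two, and \([m]=\{1,\dots,m\}\).

\section{System Model}
\subsection{FD System}
The system has an \(N\)-antenna PS and \(M\geq2\) single-antenna WDs. There are \(B\) training records \((u_l,v_l)\), with input \(u_l\in\{0,1\}^d\) and label \(v_l\in[K]\). Each input is held by one WD. The labels are arbitrary, fixed and known to everyone, so any label skew is covered.\par
The model of WD \(i\) consists of a \emph{backbone} \(g_{i,\theta_i}:\{0,1\}^d\to\cZ\) and a \emph{head}, which is a possibly randomized map from features to predictions. The feature set \(\cZ\) has finite size \(Z\geq2\). The architecture \(\theta\mapsto g_{i,\theta}\) is public, while the weights \(\theta_i\in\{0,1\}^D\) are known only to WD \(i\). Every WD keeps its backbone and learns its head.\par
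A \emph{task} consists of a prior on a parameter \(w\), class-conditional feature laws \(\mu_w(\cdot|v)\), and a set of acceptable heads for each \(w\), e.g., those that reach a target testing accuracy. An \emph{instance} of the task consists of \(M\) architectures and a joint law of the weights, the inputs and parameters \(w_1,\dots,w_M\). We require that each \(w_i\) follows the prior and that, given \(w_i\), the features
\begin{equation}
z_{l,i}=g_{i,\theta_i}(u_l),\qquad l\in[B],
\end{equation}
are independent with laws \(\mu_{w_i}(\cdot|v_l)\). A protocol may be tailored to the instance. We write \(\pi_i\) for the probability that the final head of WD \(i\) is acceptable for \(w_i\).\par
The benchmark is a centralized learner that adaptively inspects the features of at most \(m\) records. Its best success probability is denoted by \(\beta(m)\). This function depends only on the task and the labels, and \(\beta(B)\) is the performance of pooled training.

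\subsection{Transmit Signals and Over-the-Air Aggregation}
Training occupies \(T\) uplink slots in total, which we call the \emph{airtime}. In slot \(t\), the PS observes
\begin{equation}
\mathbf{y}_t=\sum_{i=1}^M\mathbf{h}_ix_{i,t}+\mathbf{n}_t,\qquad\mathbf{n}_t\sim\mathcal{CN}(\mathbf{0},\sigma^2\mathbf{I}),
\end{equation}
where the nonzero channels \(\mathbf{h}_i\in\mathbb{C}^N\) are known to everyone and the noise is independent across slots. The downlink is free and error-free, so we let every WD see \(\mathbf{y}_t\). The symbol \(x_{i,t}\) is any function of the WD's inputs, weights and private coins, a public random seed, and \(\mathbf{y}_1,\dots,\mathbf{y}_{t-1}\). The only constraint is \(\sum_t|x_{i,t}|^2\leq TP_i\). This covers analog and digital schemes with any power control and beamforming, as long as their side information also uses the uplink.\par
With \(\Gamma=\max_iP_i\|\mathbf{h}_i\|_2^2/\sigma^2\), we define
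\begin{equation}
\overline{c}=N\log\left(1+2M^2\Gamma\right),\qquad
\underline{c}=\min_{\emptyset\neq\mathcal{J}\subseteq[M]}\frac{M}{|\mathcal{J}|}\log\det\Big(\mathbf{I}+\sum_{i\in\mathcal{J}}\frac{P_i}{\sigma^2}\mathbf{h}_i\mathbf{h}_i^H\Big).
\end{equation}
The WDs can reliably send independent messages at any common rate below \(\underline{c}/M\) \cite[Ch.~10]{tse}. If \(M\geq N\) and every \(N\) channel vectors are linearly independent, both quantities equal \(N\log\Gamma+O(1)\) as \(\sigma\to0\). Hence \(\underline{c}/\overline{c}\to1\) at high SNR.

\subsection{Privacy Requirement}
Write \(\mathbf{n}_t=\mathbf{n}^A_t+\mathbf{n}^B_t\), with independent Gaussian terms of covariance \(\sigma^2\mathbf{I}/2\). For a set \(\cS\) of WDs, the received signal is the sum of
\begin{equation}\label{eq:split}
\mathbf{y}^A_t=\sum_{i\notin\cS}\mathbf{h}_ix_{i,t}+\mathbf{n}^A_t
\qquad\text{and}\qquad
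\mathbf{y}^B_t=\sum_{i\in\cS}\mathbf{h}_ix_{i,t}+\mathbf{n}^B_t.
\end{equation}
Fix any weights, seed and inputs, and replace one input held outside \(\cS\) by another. Let \(\nu\) and \(\nu'\) be the laws of \((\mathbf{y}^A_t,\mathbf{y}^B_t)_{t\leq T}\) before and after the replacement. The protocol is \emph{\((\epsilon,\delta)\)-private against \(\cS\)} if
\begin{equation}\label{eq:dp}
\nu(E)\leq e^\epsilon\nu'(E)+\delta
\end{equation}
always holds for every event \(E\). The signals in \eqref{eq:split} can be computed by the PS and the WDs in \(\cS\) if they cancel half of the receiver noise. Thus \eqref{eq:dp} asks for record-level differential privacy with a 3 dB margin. The margin is irrelevant when each WD privatizes its own messages.

\section{Knowledge Transfer Analysis}
We first study one student and treat the other WDs as a single teacher. We then return to \(M\) WDs that all learn over the same channel.

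\subsection{Simulation Theorem}
Consider one architecture \(g_\theta:\{0,1\}^b\to\cZ\), and fix a feature vector \(z\in\cZ^B\). The weights \(\theta\) are uniform on \(\{0,1\}^D\). Given \(\theta\), the entries of \(U=(u_1,\dots,u_B)\) are independent, with
\begin{equation}\label{eq:cell}
u_l\ \text{uniform on}\ g_\theta^{-1}(z_l).
\end{equation}
The student owns the records in a set \(S_0\subseteq[B]\).\par
A \emph{two-sided protocol} starts from public information \(\Pi_0\), which consists of an independent seed and the inputs in \(S_0\). In round \(t\), the teacher draws a message \(y^A_t\) from a kernel that depends on \(U\) and the history. The student then draws \(y^B_t\) from a kernel that depends on \(\theta\) and the history. Messages are discrete or have densities, private coins are absorbed in the kernels, and the kernels do not depend on \(z\). Let \(\Pi_t\) be the history after round \(t\), and let \(\Pi\) be the whole history. The student's final output is drawn from a kernel that depends on \((\theta,\Pi)\). The two leakages are
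\begin{equation}
\Id=I(U;\Pi\mid\theta,\Pi_0),\qquad\Imod=I(\theta;\Pi\mid U,\Pi_0).
\end{equation}\par
\textit{\textbf{Theorem 1:}} Let \(\Omega\geq\max\{64,B,D,Z,b\}\) be an integer and let \(\Delta=64\log\Omega\). Suppose that \(b>\Delta\) and \(D\geq B\Delta\). Then there is an architecture such that every two-sided protocol with at most \(\Omega\) rounds has a randomized simulator of the following kind. The simulator reads \(z_l\) for \(l\in S_0\), adaptively queries \(Q\) further entries of \(z\), and either stops or outputs a pair. For every \(z\):
\begin{enumerate}
\item[(i)] It can be coupled with the protocol so that, except with probability \(\Omega^{-2}\), it either stops or outputs \((\theta,\Pi)\).
\item[(ii)] It stops with probability at most \((\Imod+B\Delta)/D\).
\item[(iii)] Its queries satisfy \(\E[Q]\leq(\Id+2)/(b-\Delta)\).
\item[(iv)] Suppose that, for every \(\theta\) and \(\Pi_0\), the law of the messages satisfies \eqref{eq:dp} when one input outside \(S_0\) is replaced, with \(\epsilon\leq b/4\) and \(\delta\leq1/(B^2b)\). Then \(\E[Q]\leq13/b\).
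\end{enumerate}
\begin{proof}
The proof is given in Appendix A.
\end{proof}
Theorem 1 leaves the student two ways to benefit from the teacher. It can disclose its model, which costs about \(D\) bits. Alternatively, it can acquire samples, at about \(b\) leaked bits each. Privacy closes the second way, even when \(\epsilon\) is a constant fraction of the input length. Since the theorem holds for every \(z\), it applies to every task.

\subsection{Many Learners on One Channel}
Let \(d=Mb\), and divide each input into \(M\) blocks of \(b\) bits. In the \emph{hard instance}, WD \(i\) applies the architecture of Theorem 1 to block \(i\). Independently for each \(i\), we draw \(w_i\) from the prior, the features \(z_{l,i}\) from \(\mu_{w_i}(\cdot|v_l)\), uniform weights \(\theta_i\), and the \(i\)-th blocks of the inputs according to \eqref{eq:cell}. All \(M\) backbones are then equally well suited to the task.\par
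\textit{\textbf{Theorem 2:}} Suppose that the conditions of Theorem 1 hold and \(T\leq\Omega\). Let \(\cS\) be a set of \(s\geq1\) WDs that together hold \(n\) records. On the hard instance, every protocol satisfies
\begin{equation}\label{eq:many}
\frac1s\sum_{i\in\cS}\pi_i\leq\beta(n+q)+\frac{T\overline{c}+2s}{sq(b-\Delta)}+\frac{T\overline{c}}{sD}+\frac{2B\Delta}{D}
\end{equation}
for all integers \(q\geq1\). If the protocol is \((\epsilon,\delta)\)-private against \(\cS\), with \(\epsilon\leq b/4\) and \(\delta\leq1/(B^2b)\), then
\begin{equation}\label{eq:manydp}
\frac1s\sum_{i\in\cS}\pi_i\leq\beta(n)+\frac{13}{b}+\frac{T\overline{c}}{sD}+\frac{2B\Delta}{D}.
\end{equation}
\begin{proof}
The proof is given in Appendix B.
\end{proof}
The transceiver enters these bounds only through \(T\overline{c}\), and this budget is divided by the number \(s\) of learners. Although the WDs transmit simultaneously, each of them needs its own share of the channel.

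\section{Optimal Airtime}
We now compare Theorem 2 with two elementary protocols. We fix \(M\), \(N\), the channels, the powers and the noise level, and consider a sequence of tasks with \(B\to\infty\). Each WD holds \(B/M\) records, and \(M\) divides \(d\).\par
\textit{\textbf{Assumption 1:}} The inputs are long and the models are overparameterized, in the sense that
\begin{equation}
\log(BDZd)=o(d),\qquad B\log(BDZd)=o(D).
\end{equation}\par
\textit{\textbf{Assumption 2:}} The target is the accuracy of pooled training, in the sense that \(\beta(B)\to1\) and \(\beta(\lfloor cB\rfloor)\to0\) for every fixed \(c<1\).\par
Assumption 1 allows either of \(Bd\) and \(MD\) to be the larger. A task that satisfies Assumption 2 is given in Section V.

\subsection{All WDs Learn}
A sequence of protocols is \emph{successful} if \(\min_i\pi_i\to1\).\par
\textit{\textbf{Theorem 3:}} Under Assumptions 1 and 2, the following statements hold.
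\begin{enumerate}
\item[(i)] There are instances on which all successful protocols have
\begin{equation}\label{eq:lower}
T\geq\left(\frac16-o(1)\right)\frac{\min\{Bd,MD\}}{\overline{c}}.
\end{equation}
On all instances, there are successful protocols with \(T\leq(1+o(1))\min\{Bd,MD\}/\underline{c}\).
\item[(ii)] On the instances of \eqref{eq:lower}, consider successful protocols that are \((\epsilon,\delta)\)-private against some set of \(M-1\) WDs, with \(\epsilon\leq d/(4M)\) and \(\delta\leq1/(B^2d)\). They have
\begin{equation}\label{eq:lowerdp}
T\geq(1-o(1))\frac{(M-1)D}{\overline{c}}.
\end{equation}
On all instances, there are successful protocols with \(T\leq(1+o(1))MD/\underline{c}\) that are \((\epsilon,0)\)-private against every set, where \(\epsilon=\ln(B^2Z^M)=o(d)\).
\end{enumerate}
\begin{proof}
The proof is given in Appendix C.
\end{proof}
The protocols that attain the upper bounds either forward all raw inputs or upload every backbone. Neither uses distillation or over-the-air summation. By \eqref{eq:lower}, a scheme with \(K^2\) slots per round, such as that of \cite{hu}, needs on the order of \(\min\{Bd,MD\}/(K^2\overline{c})\) rounds or more on these instances. Short rounds therefore cannot give a short total airtime, whichever transceiver is used. By \eqref{eq:lowerdp}, a private scheme needs about as much capacity as \(M-1\) separate model uploads.

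\subsection{One WD Learns}
For a single learner and a digital link, the leading constant is exact.\par
\textit{\textbf{Proposition 1:}} Suppose that Assumptions 1 and 2 hold, that the WDs take turns to send bits over a noiseless public link, and that only \(\pi_1\to1\) is required. In the worst case over instances, the minimum number of bits is
\begin{equation}
(1+o(1))\min\left\{\left(1-\tfrac1M\right)Bd,\;D\right\}.
\end{equation}
\begin{proof}
The proof is given in Appendix D.
\end{proof}

\section{Illustrative Example}
The following example shows that the cost in Theorem 3 is caused by the private models and not by the task. The labels are \(\pm1\), the feature set is \([k]\times\{\pm1\}\), and \(w\) is uniform on \(\{\pm1\}^k\). Given the label \(v\), a feature \((j,a)\) has a uniform index \(j\), and \(a=w[j]v\) with probability \((1+\rho)/2\). A head is a sign vector \(\hat w\) that predicts \(\hat w[j]a\). If a fraction \(f\) of its signs is correct, its testing accuracy is \(1/2+\rho(f-1/2)\). We take
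\begin{equation}
B=k^2,\qquad d=k,\qquad D=k^3,\qquad\rho=\sqrt{k/B},
\end{equation}
with \(k\to\infty\) through multiples of \(M\). Assumption 1 then holds.\par
Each inspected record gives an independent vote \((j,av)\) whose law does not depend on the record, so adaptivity does not help. Given \(\lfloor cB\rfloor\) votes, the signs \(w[j]\) are independent. Hence \(f\) is within \(o(1)\) of its conditional mean with high probability, and majority voting maximizes this mean. Changing one vote changes the maximal mean by \(O(\rho/k)\), so its variance is \(O(1/k)\) by the Efron--Stein inequality. By the central limit theorem, its expectation tends to \(\Phi(\sqrt c)\), where \(\Phi\) is the standard normal distribution function. Assumption 2 thus holds for the target \(f\geq\Phi(1)-\gamma_k\), when \(\gamma_k\to0\) slowly enough.\par
If all WDs share one backbone, each reports its \(k\) vote totals, and \(O(k\log k)\) slots suffice. Only the sums of these totals matter, which is the situation that over-the-air computation is designed for. If the inputs are public, each WD can compute all its features locally. With private backbones and private inputs, the same task needs \(\Theta(k^3)\) slots in the worst case, although each WD learns only \(k\) signs.

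\section{Conclusions and Future Directions}
We studied FD among WDs that keep their own private models and share no dataset. For long inputs and overparameterized models, we showed that the worst-case airtime needed to match pooled training is, up to a constant factor, that of sending all the data or all the models. Under differential privacy, only the second option remains. Any guarantee of a smaller cost must rest on further structure, such as public inputs or a known relation between the models.\par
The result has clear limits. The hard backbones are pseudorandom and read disjoint parts of the input, so it does not contradict experiments on natural data. The architecture with the sharp dependence on \(D\) is not explicit. Appendix A gives an efficiently computable one, at the price of a polynomially larger model. Three questions remain: the exact constant in \eqref{eq:lower}, the airtime when the records outnumber the weights, and the degree of similarity between trained backbones that makes distillation cheap.

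\appendices
\section{Proof of Theorem 1}
Let \(L=\log\Omega\), \(\eta=\Omega^{-4}\), \(p=\Omega^{-16}\) and \(r=\Omega^{38B}\). Note that \(2^b>\Omega^{64}\). For \(J\subseteq[B]\), a law \(X\) of \((u_l)_{l\in J}\) is \emph{\(p\)-spread} if its entries are almost surely distinct and \(X(u_I=a)\leq p^{|I|}\) for all nonempty \(I\subseteq J\) and all \(a\). For \(z\in\cZ^J\) and \(g:\{0,1\}^b\to\cZ\), put
\begin{equation}
\Lambda_X(g)=Z^{|J|}\,X\big(g(u_l)=z_l\ \text{for all}\ l\in J\big).
\end{equation}
We need three lemmas. The first constructs the architecture. The other two adapt the uniform marginals lemma and the density-restoring partition of \cite{gpw}.\par
\textit{\textbf{Lemma A.1:}} There is a family \((g_\theta)_{\theta\in\{0,1\}^D}\) with two properties.
\begin{enumerate}
\item[(a)] Every preimage of a feature under every \(g_\theta\) has size between \((1-\eta)2^b/Z\) and \((1+\eta)2^b/Z\).
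\item[(b)] For all \(J\), \(z\) and \(2p\)-spread \(X\), fewer than \(r\) values of \(\theta\) have \(|\Lambda_X(g_\theta)-1|>\eta\).
\end{enumerate}
\begin{proof}
Let \(g\) be a uniformly random function and let \(X\) be \(4p\)-spread. The variables \(\xi_l(u)=Z\cdot1\{g(u)=z_l\}-1\) have mean zero and magnitude at most \(Z\). Expanding the product gives
\begin{equation}
\Lambda_X(g)-1=\sum_{\emptyset\neq I\subseteq J}\Lambda_I,\qquad\Lambda_I=\E_X\prod_{l\in I}\xi_l(u_l).
\end{equation}
Let \(m=2D\) and \(j=|I|\), and express \(\Lambda_I^m\) through \(m\) independent copies of \(u_I\). The expectation over \(g\) vanishes if some point occurs exactly once among the \(mj\) entries. Otherwise, at least \(mj/2\) entries repeat an entry of an earlier copy. There are at most \(2^{mj}(mj)^{mj/2}\) ways to choose \(mj/2\) such entries and their earlier partners. Drawing the copies in order shows that each choice has probability at most \((4p)^{mj/2}\). Hence
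\begin{equation}
\left(\E_g\Lambda_I^m\right)^{1/m}\leq\left(4Z\sqrt{2DBp}\right)^{j}\leq\left(6\Omega^{-6}\right)^{j}.
\end{equation}
By Minkowski's inequality, the \(m\)-norm of \(\Lambda_X(g)-1\) is at most \(\sum_{j\geq1}(6\Omega^{-5})^j\leq\eta/4\). Markov's inequality gives
\begin{equation}\label{eq:tail}
\PP\big(|\Lambda_X(g)-1|>\eta/2\big)\leq2^{-2D}.
\end{equation}\par
Now choose the \(2^D\) functions independently. By \eqref{eq:tail}, the probability that at least \(r\) of them deviate by more than \(\eta/2\) is at most \((2^D2^{-2D})^r\leq2^{-r}\). Call a law \emph{empirical} if it is uniform on a list of \(R=\Omega^{35B}\) tuples. There are at most \((2Z)^B2^{bBR}\leq2^{r-2}\) choices of \(J\), \(z\) and an empirical law. With probability at least \(3/4\), every \(4p\)-spread empirical law therefore has fewer than \(r\) deviating functions. By Hoeffding's inequality, (a) fails with probability at most \(2^{D+1}Z\exp(-2\Omega^{54})<1/4\). Fix a family with both properties.\par
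Let \(X\) be \(2p\)-spread, and let \(\hat X\) be the empirical law of \(R\) independent draws from \(X\). We apply Hoeffding's inequality twice. For each of the at most \(2^{(b+1)B}\) pairs \((I,a)\), the event \(\hat X(u_I=a)>X(u_I=a)+p^B\) has probability at most \(\exp(-2\Omega^{3B})\). For each \(\theta\), the event \(|\Lambda_{\hat X}(g_\theta)-\Lambda_X(g_\theta)|>\eta/2\) has probability at most \(2\exp(-\Omega^{25}/2)\). Some \(\hat X\) avoids all these events. It is \(4p\)-spread, and (b) follows.
\end{proof}
We use this family from now on.\par
\textit{\textbf{Lemma A.2:}} Let \(X\) be \(p\)-spread on \(J\), and let \(Y\) be a law of \(\theta\) whose atoms are at most \(\eta/(rZ^B)\). Condition \(X\times Y\) on \(g_\theta(u_l)=z_l\) for all \(l\in J\). Then the two marginals are within total variation distance \(5\eta\) of \(X\) and \(Y\), respectively.
\begin{proof}
Since \(|\Lambda_{X'}-1|\leq Z^B\), Lemma A.1 gives \(\E_Y|\Lambda_{X'}(g_\theta)-1|\leq2\eta\) for every \(2p\)-spread \(X'\). The conditional law of \(\theta\) has density \(\Lambda_X/\E_Y\Lambda_X\) with respect to \(Y\), so its distance from \(Y\) is at most \(2\eta/(1-2\eta)\). Next, let \(E\) be an event with \(X(E)\geq1/2\). The law \(X'=X(\cdot|E)\) is \(2p\)-spread. The conditional probability of \(E\) equals \(X(E)\,\E_Y\Lambda_{X'}/\E_Y\Lambda_X\), which is within \(4\eta/(1-2\eta)\leq5\eta\) of \(X(E)\). Complements cover the remaining events.
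\end{proof}
\textit{\textbf{Lemma A.3:}} Let \(X\) be a law on tuples with distinct entries indexed by \(J\). Its support has a partition in which each part fixes \(u_I\) for some \(I\subseteq J\), and \(X\) conditioned on the part is \(p\)-spread on \(J\setminus I\). The entropy of the partition is at most \(17L\,\E|I|\).
\begin{proof}
Let \(\mathcal{R}\) be the set of tuples not yet assigned, initially the support. While \(\mathcal{R}\) is nonempty and \(X(\cdot|\mathcal{R})\) is not \(p\)-spread, take a maximal \(I\) for which some \(a\) has \(X(u_I=a|\mathcal{R})>p^{|I|}\), breaking ties in a fixed order. Remove the part \(\mathcal{R}\cap\{u_I=a\}\). By maximality, this part is \(p\)-spread on \(J\setminus I\). Whatever remains at the end, of mass \(y\geq0\), is a last part with \(I=\emptyset\).\par
Each part has mass at least \(p^{|I|}X(\mathcal{R})\), where \(\mathcal{R}\) is the set just before its removal. The average of \(\ln(1/X(\mathcal{R}))\) over the parts is at most
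\begin{equation}
\int_y^1\ln\frac1x\,dx+y\ln\frac1y=1-y\leq\E|I|.
\end{equation}
The entropy is thus at most \(\log(e/p)\,\E|I|\leq17L\,\E|I|\).
\end{proof}
We now prove the theorem for a protocol with \(T\leq\Omega\) rounds.

\subsection{Reference Laws}
Let \(\PP\) be the true law. Under the reference law \(\PP^0\), the protocol is run with a uniform \(\theta\) and an independent \(U\) that is uniform among the tuples with distinct entries. Let \(\PP^1\) be \(\PP^0\) conditioned on \(g_\theta(u_l)=z_l\) for all \(l\). By Lemma A.1(a), each \(\theta\) has at most \(((1+\eta)2^b/Z)^B\) consistent tuples. At least \(((1-2\eta)2^b/Z)^B\) of them have distinct entries, since \(B\leq\eta2^b/Z\). Consequently,
\begin{equation}\label{eq:laws}
\PP^1\leq2Z^B\,\PP^0,\qquad\PP\geq(1-3B\eta)\,\PP^1.
\end{equation}
Under \(\PP^0\), the likelihood of any history is a function of \(U\) times a function of \(\theta\). Hence \(U\) and \(\theta\) are independent given the history.

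\subsection{A Referee}
We add a referee who does not influence the protocol. The referee keeps a set \(S\) of exposed records, initially \(S_0\). After each teacher message, it applies Lemma A.3 to the \(\PP^0\)-conditional law of the unexposed inputs, given all messages and its own earlier announcements. It announces the part that contains \(U\) and adds the corresponding \(I\) to \(S\). An announcement depends only on \(U\) and the history, so it preserves the independence above.\par
Let \(Y_t^0\) be the \(\PP^0\)-law of \(\theta\) given \(\Pi_t\). The set of disclosed weights is
\begin{equation}
\cD_t=\left\{\theta':Y^0_{t'}(\theta')>\Omega^{-49B}\ \text{for some}\ t'\leq t\right\}.
\end{equation}
It is determined by \(\Pi_t\). Since \(D\geq B\Delta\), we have \(\cD_0=\emptyset\) and \(|\cD_T|\leq T\Omega^{49B}\leq\Omega^{50B}\). After round \(t\), the referee stops the run if \(\theta\in\cD_t\).\par
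The \emph{outcome} consists of the history and the announcements up to the stop, together with \(\theta\) if there is no stop. It is declared void if the referee's rules are undefined. Under \(\PP\), this happens only when two inputs coincide, up to a null set. We take \(\cD_t\) to be empty wherever it is undefined.\par
Consider a state \(\tau\) of an unstopped run, either after \(\Pi_0\), after an announcement, or at the end of a round. Let \(X_\tau\) be the current \(\PP^0\)-law of \(U\). It is \(p\)-spread outside \(S\), initially because \(2^b-B\geq1/p\) and later by Lemma A.3. With \(t\) the number of completed rounds, let
\begin{equation}\label{eq:zeta}
\zeta_\tau=Y_t^0\big(\theta\notin\cD_t\ \text{and}\ g_\theta(u_l)=z_l\ \text{for all}\ l\in S\big),
\end{equation}
and let \(Y_\tau\) be \(Y_t^0\) conditioned on this event. By Bayes' rule, the \(\PP^1\)-law of \((U,\theta)\) given \(\tau\) is \(X_\tau\times Y_\tau\) conditioned on \(g_\theta(u_l)=z_l\) for all \(l\notin S\).

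\subsection{The Simulator and Statement (i)}
The simulator draws \(\Pi_0\) from \(\PP^0\). For a teacher step, it draws a fresh \(U\sim X_\tau\), generates the message and the announcement, and queries \(z_l\) for the newly exposed records. For a student step, it draws a fresh \(\theta\sim Y_\tau\) and generates the message and the stopping decision. At the end, it draws \(\theta\sim Y_\tau\) and outputs \((\theta,\Pi)\). It also stops if \(\zeta_\tau=0\). These steps use only the exposed entries of \(z\), and \(Q=|S\setminus S_0|\).\par
Put \(\zeta_0=\eta/(2Z^B)\). If \(\zeta_\tau\geq\zeta_0\), the atoms of \(Y_\tau\) are at most \(\Omega^{-49B}/\zeta_0\leq\eta/(rZ^B)\). By Lemma A.2, the next simulated step is then within \(5\eta\) of the next step under \(\PP^1\). The same lemma with \(J=[B]\) and uniform \(Y\) covers the draw of \(\Pi_0\).\par
Under \(\PP^0\), let the messages and announcements continue regardless of stops. Given them, the event in \eqref{eq:zeta} has conditional probability \(\zeta_\tau\). By \eqref{eq:laws}, the \(\PP^1\)-probability of reaching a given step unstopped with \(\zeta_\tau<\zeta_0\) is therefore at most \(2Z^B\zeta_0=\eta\).\par
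We couple the \(2T+2\) steps in turn and use \eqref{eq:laws} once more. The total variation distance between the simulated outcome and the true outcome is at most
\begin{equation}\label{eq:tv}
6(2T+2)\eta+3B\eta\leq27\Omega^{-3}\leq\Omega^{-2}.
\end{equation}
This proves (i).

\subsection{Statement (ii)}
Let \(\alpha=\PP(\theta\in\cD_T)\). Conditioning on whether this event occurs gives
\begin{equation}
H(\theta\mid U,\Pi)\leq1+50BL+(1-\alpha)D.
\end{equation}
By Lemma A.1(a), \(I(\theta;U)\leq B\log(2Z)\leq2BL\). The left side is thus at least \(D-2BL-\Imod\), so \(\alpha D\leq\Imod+53BL\). By \eqref{eq:tv}, the simulator stops with probability at most \(\alpha+\Omega^{-2}\leq(\Imod+B\Delta)/D\).

\subsection{Statement (iii)}
For an outcome, let \(\lambda\) be the sum over its announcements of \(\log(1/x)\), where \(x\) is the mass of the announced part under the law that the referee partitioned. The simulator draws each part with exactly this probability. Lemma A.3 therefore gives \(\E_{\mathrm{sim}}[\lambda]\leq17L\,\E_{\mathrm{sim}}[Q]\).\par
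For \(0\leq a\leq b\), define \(W_a=\max\{aQ-\lambda,0\}\), with \(W_a=0\) on void outcomes. Since \(0\leq W_a\leq Bb\leq\Omega^2\), the bound \eqref{eq:tv} yields
\begin{equation}\label{eq:transfer}
(a-17L)\,\E_{\mathrm{sim}}[Q]\leq\E_{\mathrm{sim}}[W_a]\leq\E_{\PP}[W_a]+1.
\end{equation}\par
Fix \((\theta,\Pi)\), which determines the stopping round. The possible sequences \(m\) of announcements up to that round are the leaves of a tree. The masses of the branches at each node sum to at most one, so
\begin{equation}\label{eq:kraft}
\sum_m2^{-\lambda(m)}\leq1.
\end{equation}
Each sequence \(m\) specifies \(Q(m)\) inputs outside \(S_0\) exactly.\par
Take \(a=b-2L\). Given \((\theta,\Pi_0)\), the inputs outside \(S_0\) are independent and have atoms at most \(2^{-a}\). If \(U\) is redrawn from this conditional law, independently of the messages, then \eqref{eq:kraft} gives
\begin{equation}\label{eq:mgf}
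\E\left[2^{W_a}\right]\leq1+\sum_m2^{-aQ(m)}\,2^{aQ(m)-\lambda(m)}\leq2.
\end{equation}
The relative entropy of the true law with respect to this redrawn law is \(\Id\). The Donsker--Varadhan inequality gives \(\E_\PP[W_a]\leq\Id+1\). Together with \eqref{eq:transfer}, this shows that \((b-19L)\E_{\mathrm{sim}}[Q]\leq\Id+2\), which implies (iii).

\subsection{Statement (iv)}
As in \cite{mcgregor,rogers}, we use that privacy keeps independent inputs unpredictable. For \(l\notin S_0\), let \(F_l\) be the event that
\begin{equation}
\PP(u_l\mid u_1,\dots,u_{l-1},\theta,\Pi)>2e^\epsilon\,\PP(u_l\mid\theta).
\end{equation}
Suppose that the protocol is run with a conditionally independent copy of \(u_l\) in place of \(u_l\). Then \((u_1,\dots,u_{l-1},\theta,\Pi)\) keeps its law, while \(u_l\) has conditional law \(\PP(\cdot|\theta)\). In that experiment, \(F_l\) has probability at most \(\PP(F_l)/(2e^\epsilon)\). Privacy gives \(\PP(F_l)\leq\PP(F_l)/2+\delta\). The union \(F\) of these events thus has probability at most \(2B\delta\).\par
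Take \(a=b-2L-\epsilon\log e-1\). Revealing the inputs in order shows that, for every \(I\) disjoint from \(S_0\) and every value \(x\),
\begin{equation}
\PP\big(u_I=x\ \text{and not}\ F\mid\theta,\Pi\big)\leq2^{-a|I|}.
\end{equation}
The calculation in \eqref{eq:mgf} now applies under \(\PP\) to \(W_a1_{F^c}\), and Jensen's inequality gives \(\E_\PP[W_a1_{F^c}]\leq1\). Hence \(\E_\PP[W_a]\leq1+2B^2b\delta\leq3\). Since \(\epsilon\leq b/4\) and \(L<b/64\), we have \(a-17L\geq0.32b\). Then \eqref{eq:transfer} gives \(\E_{\mathrm{sim}}[Q]\leq13/b\).\hfill\(\square\)\par
\textit{\textbf{Remark A.1:}} If \(Z\) is a power of two, Theorem 1 also holds for an efficiently computable architecture whose weights have \(2DBb\) bits. Let \(g_\theta(u)\) be the first \(\log Z\) bits of the value at \(u\) of a polynomial of degree below \(2DB\) over \(\mathbb{F}_{2^b}\). The proof of \eqref{eq:tail} uses only \(2DB\)-wise independence, so it applies to a random polynomial. By Chebyshev's inequality, at least half of the polynomials satisfy Lemma A.1(a). Draw \(\theta\) uniformly from these, and write their number as \(\kappa2^D\). By \eqref{eq:tail}, Lemma A.1(b) holds with \(\kappa r\) in place of \(r\). Divide the atom bound in Lemma A.2 and the threshold defining \(\cD_t\) by \(\kappa\). In the proof of (ii), \(\log\kappa\) is added to both entropy bounds and cancels. All other steps are unchanged.

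\section{Proof of Theorem 2}
\begin{proof}
We use the direct-sum embedding of \cite{bbcr}. Number the WDs so that \(\cS=[s]\), and condition on all features \((z_{l,j})\). Let \(U^j\) be the tuple of \(j\)-th blocks of the inputs. The pairs \((\theta_j,U^j)\) are then independent across \(j\).\par
Make both signals in \eqref{eq:split} public, and let \(\mathbf{Y}\) collect them over all slots. The WDs continue to use only their sum, so the protocol is unchanged. Let \(V\) consist of the seed, all inputs held in \(\cS\), and the pairs \((\theta_j,U^j)\) for \(j>s\). Below, the indices of \(\theta\) and \(U\) range over \([s]\).\par
Given \(V\), \(\theta_{\leq s}\) and the past, the signal \(\mathbf{y}_t^B\) is independent of \(U^{\leq s}\). The noiseless part of \((\mathbf{y}^A_t)_{t\leq T}\) has energy at most \(TM^2\Gamma\sigma^2\), by the Cauchy--Schwarz inequality. The chain rule, the Gaussian maximum-entropy bound and Jensen's inequality give the first of the bounds
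\begin{equation}\label{eq:cap}
I(U^{\leq s};\mathbf{Y}\mid V,\theta_{\leq s})\leq T\overline{c},\qquad I(\theta_{\leq s};\mathbf{Y}\mid V,U^{\leq s})\leq T\overline{c}.
\end{equation}
The second follows by exchanging the two sides.\par
For \(i\in[s]\), we build a two-sided protocol on \((\theta_i,U^i)\), where \(S_0\) is the set of records held in \(\cS\). Its public information is \((V,\theta_{<i},U^{>i})\). This consists of the entries of \(U^i\) in \(S_0\) and of variables independent of \((\theta_i,U^i)\). The teacher privately draws \(U^{<i}\), and the student privately draws \(\theta_{>i}\), from their conditional laws given the public information. By the independence of the pairs, the joint law is the correct one. The teacher then generates \(\mathbf{y}_t^A\), and the student generates \(\mathbf{y}_t^B\) and the final head of WD \(i\). This protocol depends on the features \(z_{l,j}\) only for \(j\neq i\).\par
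Conditioning on a variable that is conditionally independent of the first argument cannot decrease mutual information. The leakages of the \(i\)-th protocol therefore satisfy
\begin{equation}
\begin{aligned}
\Id^{(i)}&=I(U^i;\mathbf{Y}\mid V,\theta_{\leq i},U^{>i})\leq I(U^i;\mathbf{Y}\mid V,\theta_{\leq s},U^{>i}),\\
\Imod^{(i)}&=I(\theta_i;\mathbf{Y}\mid V,\theta_{<i},U^{\geq i})\leq I(\theta_i;\mathbf{Y}\mid V,\theta_{<i},U^{\leq s}).
\end{aligned}
\end{equation}
By the chain rule and \eqref{eq:cap}, each of these leakages sums over \(i\) to at most \(T\overline{c}\).\par
We now build a centralized learner for \(w_i\). It draws the features for \(j\neq i\) by itself, which is possible because they are independent of \(w_i\) and of the features of WD \(i\). It runs the simulator of Theorem 1 and generates the head of WD \(i\) from the simulated pair. It gives up if the simulator stops or asks for more than \(q\) queries. Since it inspects at most \(n+q\) records, Theorem 1(i) gives
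\begin{equation}\label{eq:reduce}
\pi_i\leq\beta(n+q)+\PP(Q_i>q)+\PP(\text{simulator \(i\) stops})+\Omega^{-2}.
\end{equation}
Average over \(i\), and apply Markov's inequality with Theorem 1(ii) and (iii). Since \(\Omega^{-2}\leq B\Delta/D\), this proves \eqref{eq:many}.\par
Finally, replacing one entry of \(U^i\) outside \(S_0\) changes one input held outside \(\cS\). The laws of the privately drawn variables do not depend on that entry. Privacy against \(\cS\) therefore implies the hypothesis of Theorem 1(iv). Taking \(q=0\) in \eqref{eq:reduce} proves \eqref{eq:manydp}.
\end{proof}

\section{Proof of Theorem 3}
\begin{proof}
For the lower bounds, use the hard instance with \(b=d/M\) and \(\Omega=\max\{64,B,D,Z,d,\lceil MD/\overline{c}\rceil\}\). By Assumption 1, \(\Delta=o(b)\) and \(B\Delta=o(D)\). If \(T>MD/\overline{c}\), both bounds already hold. Otherwise \(T\leq\Omega\), and Theorem 2 applies.\par
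Let \(s=\lceil M/2\rceil\) and \(\alpha=s/M\in[1/2,2/3]\). Fix \(c\in(\alpha,1)\) and take \(q=\lfloor(c-\alpha)B\rfloor\). For successful protocols, \eqref{eq:many} and Assumption 2 give
\begin{equation}
1-o(1)\leq T\overline{c}\left(\frac{1}{\alpha(c-\alpha)Bd}+\frac{1}{\alpha MD}\right).
\end{equation}
We let \(c\) approach one. The convex function \(1/(\alpha(1-\alpha))+1/\alpha\) equals \(6\) at both ends of \([1/2,2/3]\), which proves \eqref{eq:lower}. For private protocols, take \(s=M-1\). Then \(\beta(n)\to0\), and \eqref{eq:manydp} proves \eqref{eq:lowerdp}.\par
For the upper bounds, the WDs use multiple-access codes at a common rate approaching \(\underline{c}/M\). They first add a part of the public seed to each message to make it uniform. In the first protocol, each WD sends its \(Bd/M\) input bits. In the second, each WD sends its \(D\) weight bits. It then sends the features of its own records under all \(M\) backbones, which takes \(B\lceil\log Z\rceil=o(D)\) bits. In both cases, every WD obtains all its \(B\) features with probability \(1-o(1)\) and runs the centralized learner. Since \(\beta(B)\to1\), both protocols are successful.\par
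To make the second protocol private, replace the \(M\)-tuple of features of each record by a uniform element of \(\cZ^M\) with probability \(B^{-2}\), independently across records. Every reported tuple then has probability between \(B^{-2}Z^{-M}\) and \(1\), whatever the input. The transmitted signals depend on the inputs only through these reports, so \eqref{eq:dp} holds with \(\epsilon=\ln(B^2Z^M)\) and \(\delta=0\). With probability at least \(1-1/B\), no tuple is replaced.
\end{proof}

\section{Proof of Proposition 1}
\begin{proof}
For the upper bound, either the other WDs send their inputs, or WD 1 sends its weights and receives \(o(D)\) bits of features.\par
For the lower bound, let the backbones of the other WDs read independently drawn features directly from \((M-1)\lceil\log Z\rceil\) bits of each input. We make these bits public as part of the seed. WD 1 applies the architecture of Theorem 1 to the remaining \(b=(1-o(1))d\) bits, which follow \eqref{eq:cell}, with \(\Omega=\max\{64,B,D,Z,d\}\). Suppose that the protocol sends at most \(C\) bits, where we may assume \(C\leq D\). By the chain rule, each bit contributes at most one to the leakage of its sender's side and nothing to the other. Hence \(\Id+\Imod\leq C\). Fix \(c\in(1/M,1)\). The argument for \eqref{eq:reduce}, with \(n=B/M\) and \(q=\lfloor(c-1/M)B\rfloor\), gives
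\begin{equation}
1-o(1)\leq\frac{C}{\min\{(c-1/M)Bd,\;D\}}.
\end{equation}
Letting \(c\) approach one completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
\bibitem{yang} K. Yang, T. Jiang, Y. Shi, and Z. Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 3, 2020.
\bibitem{fedmd} D. Li and J. Wang, ``FedMD: Heterogenous federated learning via model distillation,'' arXiv:1910.03581, 2019.
\bibitem{jeong} E. Jeong, S. Oh, H. Kim, J. Park, M. Bennis, and S.-L. Kim, ``Communication-efficient on-device machine learning: Federated distillation and augmentation under non-IID private data,'' arXiv:1811.11479, 2018.
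\bibitem{fedproto} Y. Tan \emph{et al.}, ``FedProto: Federated prototype learning across heterogeneous clients,'' in \emph{Proc. AAAI}, 2022.
\bibitem{ahn} J.-H. Ahn, O. Simeone, and J. Kang, ``Wireless federated distillation for distributed edge learning with heterogeneous data,'' in \emph{Proc. IEEE PIMRC}, 2019.
\bibitem{scene} H. Chen and Z. Bozorgasl, ``SCENE OTA-FD: Self-centering noncoherent estimator for over-the-air federated distillation,'' arXiv:2602.15326, 2026.
\bibitem{hu} Z. Hu, J. Yan, Y.-J. A. Zhang, J. Zhang, and K. B. Letaief, ``Optimal transceiver design in over-the-air federated distillation,'' arXiv:2507.15256, 2025.
\bibitem{afonin} A. Afonin and S. P. Karimireddy, ``Towards model agnostic federated learning using knowledge distillation,'' in \emph{Proc. ICLR}, 2022.
\bibitem{dubey} P. Dubey and X. Huo, ``Matching rates and optimal allocation for federated probe-logit distillation under heterogeneous bandwidth budgets,'' arXiv:2605.29642, 2026.
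\bibitem{balcan} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour, ``Distributed learning, communication complexity and privacy,'' in \emph{Proc. COLT}, 2012.
\bibitem{kane} D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, ``On communication complexity of classification problems,'' in \emph{Proc. COLT}, 2019.
\bibitem{lee} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 2, 2022.
\bibitem{brown} G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar, ``When is memorization of irrelevant training data necessary for high-accuracy learning?'' in \emph{Proc. ACM STOC}, 2021.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017, arXiv:1703.07666.
\bibitem{cfkmp} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi, ``Query-to-communication lifting using low-discrepancy gadgets,'' arXiv:1904.13056, 2019.
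\bibitem{tse} D. Tse and P. Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.
\bibitem{mcgregor} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, ``The limits of two-party differential privacy,'' in \emph{Proc. IEEE FOCS}, 2010.
\bibitem{rogers} R. Rogers, A. Roth, A. Smith, and O. Thakkar, ``Max-information, differential privacy, and post-selection hypothesis testing,'' in \emph{Proc. IEEE FOCS}, 2016.
\bibitem{bbcr} B. Barak, M. Braverman, X. Chen, and A. Rao, ``How to compress interactive communication,'' \emph{SIAM J. Comput.}, vol. 42, no. 3, 2013.
\end{thebibliography}

\end{document}
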